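# THE EXTRAPOLATION THRESHOLD OF THE RANDOMIZED PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized primal-dual method of Dang and Lan updates one of $p$ dual blocks per iteration and extrapolates the primal iterate with weight $\theta=p$. We ask how much of this extrapolation is needed, and show that the threshold is exactly $(p-1)/2$. Above it, the method converges on every convex problem with a saddle point, for explicit stepsizes. Below it, there is a bilinear problem on which the method diverges almost surely for all constant stepsizes. For $\theta=\kappa p$ with any fixed $\kappa\in(1/2,1]$, we bound the expected duality gap with an optimal leading term, which improves the known rate of the method by a factor between $\sqrt p$ and $p$. We also find the exact stepsize limit for every $\theta>p-1/2$, and the exact limit on the multiplier step of randomized multi-block ADMM.

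**Keywords.** Saddle Point Optimization, Block Coordinate Methods, Extrapolation, Lyapunov Analysis, Alternating Direction Method of Multipliers

## 1. Introduction

We study the saddle point problem

$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big].\tag{1.1}
$$

Here $p\ge2$, $A_i\in\mathbb R^{n_i\times m}$, and $G$ and $J_i$ are proper closed convex functions. Their domains are $X$ and $Y_i$, and $Y=Y_1\times\dots\times Y_p$. We assume that a saddle point exists, and write $A=[A_1;\dots;A_p]$ and $L=\max_i\|A_i\|>0$. This model covers regularized finite sums and separable problems with linear constraints.

Dang and Lan [6] solve (1.1) by a randomized form of the primal-dual method of Chambolle and Pock [4]. Each iteration updates one random dual block against the extrapolated point $x^t+\theta(x^t-x^{t-1})$. Their analysis replaces the classical weight $\theta=1$ by $\theta=p$, which makes the coupling terms telescope. With stepsizes satisfying $\tau\eta\|A\|^2\le p^{-2}$, the revised version of [6] obtains the rate $O(p^{3/2}\|A\|\Omega_X\Omega_Y/N)$ for a relaxed duality gap, where $\Omega_X$ and $\Omega_Y$ are the diameters of $X$ and $Y$. As noted there, this bound calls for $\sqrt p$ times as many dual subproblems as the deterministic method. One may wonder whether so long an extrapolation is really required, and whether it causes this loss.

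We answer both questions.

1. *The threshold is $(p-1)/2$.* For every $\theta>(p-1)/2$, explicit stepsizes give almost sure convergence, bounded second moments and an $O(1/N)$ expected duality gap (Theorem 3.5). For $0\le\theta\le(p-1)/2$, the method is unstable in mean square on every nonsingular bilinear problem, whatever the stepsizes (Theorem 4.2). For $\theta<(p-1)/2$, a single bilinear problem gives almost sure divergence for all stepsizes (Theorem 4.3).

2. *The loss is not real.* For $\theta=\kappa p$ with fixed $\kappa\in(1/2,1]$, the expected gap is $O(pL\Omega_X\Omega_Y/N)$ up to an exponentially decaying term (Corollary 3.6). This matches the lower bound of [13].

3. *For $\theta>p-1/2$ the stepsize limit is*
$$
\tau\eta L^2<c^*(\theta):=\frac{2(2\theta+1-p)}{\theta(2\theta+1)}.\tag{1.2}
$$
This condition suffices for all $G$ and $J_i$, and beyond it second moments can blow up. As a consequence, the exact limit for the relative multiplier step of the randomized Alternating Direction Method of Multipliers (ADMM) is $2/(2p-1)$ (Corollary 4.4).

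The closest results on the choice of $\theta$ concern the deterministic case $p=1$. Banert, Upadhyaya and Giselsson [2] prove convergence for $\theta>1/2$ under the sharp condition $\tau\eta L^2<4/(1+2\theta)$, which is (1.2) with $p=1$. Upadhyaya [12] covers $0<\theta\le1/2$ with a smaller stepsize bound.

For several blocks and affine $G$, Gao, Xu and Zhang [8] and Luke and Malitsky [10] allow $\tau\eta L^2$ of order $1/p$ with $\theta=p$. In ADMM terms their multiplier step is $1/p$. For general $G$, stepsizes of this order are known for the stochastic primal-dual hybrid gradient method (SPDHG) [3, 1]. That is a different algorithm, which extrapolates the dual variable, again with weight $p$. Thus the order of the rate in item 2 has been reached by other methods (see also [11]). What is new in item 2 is that the method of [6] reaches it, and does so with little more than half the extrapolation. We know of no earlier determination of the threshold for any $p\ge2$.

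Section 2 states the algorithm and the conditions on its parameters. Section 3 proves convergence, Section 4 proves divergence, and Section 5 concludes.

## 2. The Randomized Primal-Dual Method with General Extrapolation

Let $n=\sum_in_i$ and $J(y)=\sum_iJ_i(y_i)$, and let $U_i$ be the orthogonal projection of $\mathbb R^n$ onto the $i$-th block. Note that $L^2\le\|A\|^2\le pL^2$. The iteration below is that of [6] with constant parameters, indexed so that the primal step comes first.

**Algorithm 1.** Choose $x^0\in X$, $y^1\in Y$, $\tau,\eta>0$ and $\theta\ge0$. For $t=1,2,\dots$:

1. Compute
$$
x^t=\operatorname*{argmin}_x\ G(x)+\langle Ax,y^t\rangle+\tfrac1{2\eta}\|x-x^{t-1}\|^2,\qquad \bar x^t=x^t+\theta(x^t-x^{t-1}).
$$
2. Draw $i=i_t$ uniformly from $\{1,\dots,p\}$, independently of the past. Keep the other blocks unchanged and set
$$
y_i^{t+1}=\operatorname*{argmin}_u\ J_i(u)-\langle A_i\bar x^t,u\rangle+\tfrac1{2\tau}\|u-y_i^t\|^2.
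$$

We call $z^t=(x^{t-1},y^t)$ the state. It takes finitely many values for each $t$, so integrability is never an issue.

The output after $N$ iterations uses weights $0<\omega_1\le\dots\le\omega_N=1$ with $\theta\omega_{t+1}\le(1+\theta)\omega_t$. Put $\omega_0=\omega_{N+1}=0$, $q_t=(1+\theta)\omega_t-\theta\omega_{t+1}\ge0$, and $S=\sum_{t=1}^Nq_t=\theta\omega_1+\sum_{t=1}^N\omega_t$. The output is

$$
\hat z^N=\frac1S\Big(\sum_{t=1}^Nq_tx^t,\ \ \theta\omega_1y^1+\sum_{t=1}^N\omega_ty^t\Big)\in X\times Y.\tag{2.1}
$$

Write $c=\tau\eta L^2$. We use two parameter regimes, which together cover all $\theta>(p-1)/2$:

$$
\frac{p-1}2<\theta\le p\quad\text{and}\quad c\le\frac{\delta^2}{2p},\qquad\text{where }\delta:=\frac{2\theta+1-p}{4p}\in\Big(0,\frac38\Big];\tag{A}
$$

$$
\theta>p-\tfrac12\quad\text{and}\quad c<c^*(\theta).\tag{B}
$$

## 3. Convergence Analysis

We measure accuracy by the usual duality gap.

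**Definition 3.1.** For $\hat z=(\hat x,\hat y)$ and $z'=(x',y')$ in $X\times Y$, let $Q(\hat z,z')=\mathcal L(\hat x,y')-\mathcal L(x',\hat y)$. For nonempty $Z\subseteq X\times Y$, let $\operatorname{gap}_Z(\hat z)=\sup_{z'\in Z}Q(\hat z,z')$.

To simplify the proofs, fix a saddle point $(x^*,y^*)$. Replace $A$ by $\sqrt{\tau\eta}\,A$, and replace $G$ and $J$ by

$$
G(x^*+\sqrt\eta\,x)-G(x^*)+\sqrt\eta\,\langle A^Ty^*,x\rangle,\qquad J(y^*+\sqrt\tau\,y)-J(y^*)-\sqrt\tau\,\langle Ax^*,y\rangle .
$$

This change of variables preserves the algorithm and the function $Q$. We may therefore assume in all proofs that

$$
\tau=\eta=1,\qquad\|A_i\|^2\le c,\qquad G(0)=J(0)=0,\qquad G,\,J,\,G^*,\,J^*\ge0,
$$

where $G^*$ and $J^*$ are the convex conjugates. We use the norm $|(x,y)|^2=\|x\|^2+p\|y\|^2$.

Symbols without an index refer to iteration $t$, and $x^-=x^{t-1}$. Define

$$
\begin{aligned}
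v&=x-x^-,& g&=-A^Ty-v\in\partial G(x),\\
d&=\operatorname{prox}_J(y+A\bar x)-y,& h&=A\bar x-d\in\partial J(y+d).
\end{aligned}\tag{3.1}
$$

Then $y^{t+1}=y+U_{i_t}d$. The following quantities are nonnegative:

$$
\begin{aligned}
b&=G(x^-)-G(x)+\langle g,v\rangle=G(x^-)+G^*(g)-\langle g,x^-\rangle,\\
B&=J(y)-J(y+d)+\langle h,d\rangle=J(y)+J^*(h)-\langle h,y\rangle,\\
M&=G(x)+G^*(g)+J(y)+J^*(h).
\end{aligned}
$$

All of them are functions of $z^t$. Substituting for $g$ in $b$ gives

$$
G(x^-)-G(x)-\langle Av,y\rangle=\|v\|^2+b.\tag{3.2}
$$

For a function $F$ of the state, write $F_t=F(z^t)$ and $\Delta F=\mathbb E[F_{t+1}\mid z^t]-F_t$. Our first lemma tracks three such functions.

**Lemma 3.2.** *Let $P=\frac12|z^t|^2+\theta G(x^-)$ and $K=\frac12\|v\|^2+b$. For every $\theta\ge0$,*

$$
\Delta P=-M-(\theta+\tfrac12)\|v\|^2-\theta b+\tfrac12\|d\|^2+B,\tag{3.3}
$$

$$
\Delta\mathcal L=-\|v\|^2-b+\tfrac1p\big(\|d\|^2+B-\theta\langle Av,d\rangle\big),\tag{3.4}
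$$

$$
\Delta K\le-b-\tfrac1p\langle Av,d\rangle+\tfrac1{2p}\textstyle\sum_i\|A_i^Td_i\|^2.\tag{3.5}
$$

*Equality holds in (3.5) if $G=0$.*

*Proof.* By (3.1) and uniform sampling,

$$
\begin{aligned}
\tfrac12\|x\|^2-\tfrac12\|x^-\|^2&=-\langle Ax,y\rangle-G(x)-G^*(g)-\tfrac12\|v\|^2,\\
\Delta\big(\tfrac p2\|y\|^2\big)&=\langle y,d\rangle+\tfrac12\|d\|^2=\langle Ax+\theta Av,y\rangle+B-J(y)-J^*(h)+\tfrac12\|d\|^2.
\end{aligned}
$$

Adding these to $\theta(G(x)-G(x^-))$ and using (3.2) proves (3.3).

By (3.2), $\mathcal L(x,y)-\mathcal L(x^-,y)=-\|v\|^2-b$. The dual step changes $\mathcal L$ in expectation by

$$
\tfrac1p\big(\langle Ax,d\rangle-J(y+d)+J(y)\big)=\tfrac1p\big(\langle Ax-h,d\rangle+B\big).
$$

Since $Ax-h=d-\theta Av$, we obtain (3.4).

Finally, $g\in\partial G(x)$ implies $b_{t+1}\le\langle g^{t+1}-g,v^{t+1}\rangle$. Hence

$$
K_{t+1}\le\tfrac12\|v^{t+1}+g^{t+1}-g\|^2=\tfrac12\|v-A^TU_{i_t}d\|^2,
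$$

with equality if $G=0$. Averaging over $i_t$ proves (3.5). ∎

These relations indicate where the threshold lies. In $\Delta(P-\alpha\mathcal L)$, the coefficients of $\|v\|^2$ and $\|d\|^2$ are both negative exactly when $p/2<\alpha<\theta+1/2$. Inequality (3.5) removes the coupling term at a cost that involves only the block norms. However, $B$ has a positive coefficient when $\alpha<p$, and for nonsmooth $J$ it cannot be bounded by a multiple of $\|d\|^2$.

To control $B$, we use a regularized gap function in the sense of Fukushima [7]:

$$
\Psi(x,y)=J(y)+\max_u\big\{\langle Ax,u-y\rangle-J(u)-\tfrac12\|u-y\|^2\big\}\ge0.
$$

The key step is to evaluate it at the primal point without extrapolation.

**Lemma 3.3.** *If $0<\theta\le p$, there is a function $R\ge0$ of the state such that*

$$
\Delta(\Psi+pK)\le-R/p-pb+\tfrac c2\|d\|^2,\tag{3.6}
$$

$$
B-\theta\langle Av,d\rangle\le R+\sqrt R\,\|d\|,\tag{3.7}
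$$

$$
\Psi(z^t)\le2\|d\|^2+2R+\|Av\|^2.\tag{3.8}
$$

*Proof.* Let $d'=\operatorname{prox}_J(y+Ax)-y$, $h'=Ax-d'\in\partial J(y+d')$ and $e=d-d'$. Then $h-h'=\theta Av-e$, so monotonicity of $\partial J$ gives $\langle Av,e\rangle\ge0$. Define

$$
B'=J(y)-J(y+d')+\langle h',d'\rangle\ge0,\qquad T=J(y)-J(y+d)+\langle h',d\rangle,
$$

and let $R=T+p\langle Av,e\rangle$. Since $J(y+d')\ge J(y+d)-\langle h,e\rangle$,

$$
T\ge B'+\langle h'-h,e\rangle=B'+\|e\|^2-\theta\langle Av,e\rangle .
$$

As $\theta\le p$, it follows that

$$
R\ge B'+\|e\|^2\qquad\text{and}\qquad R\ge T.\tag{3.9}
$$

The identity $B=T+\theta\langle Av,d\rangle-\langle e,d\rangle$ now gives (3.7).

As a function of $Ax$, $\Psi$ is convex and has a 1-Lipschitz gradient, which equals $d'$ at $(x,y)$. Therefore

$$
\Psi(x,y)-\Psi(x^-,y)\le\langle Av,d'\rangle .
$$

The function $\Psi(x,\cdot)-J$ is a partial maximum of a jointly concave function. It is thus concave, and its gradient at $y$ is $-h'$. Since $\Psi(x,\cdot)$ is separable across blocks,

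$$
\mathbb E[\Psi(x,y^{t+1})\mid z^t]-\Psi(x,y)=\tfrac1p\big[\Psi(x,y+d)-\Psi(x,y)\big]\le-T/p.
$$

Adding the last two displays gives $\Delta\Psi\le\langle Av,d\rangle-R/p$. Together with (3.5), this proves (3.6).

Finally, $\Psi(x,y)=B'+\frac12\|d'\|^2$. The Lipschitz gradient gives

$$
\Psi(x^-,y)\le B'+\tfrac12\|d'-Av\|^2\le B'+2\|d\|^2+2\|e\|^2+\|Av\|^2,
$$

and (3.8) follows from (3.9). ∎

We now combine the two lemmas into a single recursion.

**Proposition 3.4.** *Assume (A) or (B). Let $\mathcal E=M+p\|v\|^2+pb+\|d\|^2+R$, where $R$ is omitted in case (B). There are constants $\alpha,\nu>0$ with $\alpha c<2$ and a function $W$ of the state such that*

$$
\Delta W\le-\nu\,\mathcal E,\tag{3.10}
$$

$$
W\ge\tfrac12\|x^-+\alpha v\|^2+\tfrac p2\big(1-\tfrac{\alpha c}2\big)\|y\|^2+\tfrac\alpha2G(x).\tag{3.11}
$$

*Along any bounded trajectory with $\mathcal E_t\to0$, we have $W_t-\frac12|z^t|^2\to0$. In case (A), one can take $\nu=\delta/4$ and $\alpha>p/2$, and*

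$$
W\le2|z^t|^2+\tfrac{5p}\delta\,\mathcal E.\tag{3.12}
$$

*Proof.* In both cases $\theta>1/2$. For $0<\alpha\le\theta+1/2$, put

$$
V=P-\alpha\mathcal L+\theta\alpha K.\tag{3.13}
$$

The terms $\langle Av,d\rangle$ in Lemma 3.2 cancel, and we get

$$
\Delta V\le-M-(\theta+\tfrac12-\alpha)\|v\|^2-(\theta-\alpha+\theta\alpha)b-\frac{2\alpha-p-\theta\alpha c}{2p}\|d\|^2+\Big(1-\frac\alpha p\Big)B.\tag{3.14}
$$

The number $\theta-\alpha+\theta\alpha$ is positive. Indeed, it is affine in $\alpha$, with values $\theta$ and $(\theta-\frac12)(\theta+1)$ at the two endpoints.

Using $-\langle Ax^-,y\rangle=\langle x^-,v\rangle+G(x^-)+G^*(g)-b$, we can write

$$
\begin{aligned}
V={}&\tfrac12\|x^-+\alpha v\|^2+\tfrac p2\|y\|^2+\tfrac{\alpha(\theta-\alpha)}2\|v\|^2\\
&+\theta G(x^-)+\alpha\big(G^*(g)+J(y)\big)+\alpha(\theta-1)b.
\end{aligned}\tag{3.15}
$$

The third term is at least $-\frac\alpha4\|v\|^2$. By (3.2) and $\|A\|^2\le pc$,

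$$
\|v\|^2\le2\big(G(x^-)-G(x)-b\big)+pc\|y\|^2.
$$

After substitution, $G(x^-)$ and $b$ have the nonnegative coefficients $\theta-\alpha/2$ and $\alpha(\theta-1/2)$. Hence $V$ satisfies (3.11).

*Case (B).* At $\alpha=\theta+1/2$, the inequality $\theta\alpha c<2\alpha-p$ is exactly (1.2). It therefore also holds for some $\alpha\in(p,\theta+1/2)$, and then $\alpha c<(2\theta+1-p)/\theta<2$. With $W=V$, (3.10) follows from (3.14).

*Case (A).* Take $\alpha=p(\frac12+\delta)$. Then $\theta+\frac12-\alpha=p\delta$, $0<1-\alpha/p<\frac12$ and $\alpha c<1$. Put

$$
W=V+\theta(p-\alpha)K+\tfrac p\delta(\Psi+pK)\ge V.\tag{3.16}
$$

From (3.14), (3.5) and (3.6),

$$
\begin{aligned}
\Delta W\le{}&-M-p\delta\|v\|^2-\tfrac{p^2}\delta b-\tfrac1\delta R-\Big(\delta-\tfrac{\theta c}2-\tfrac{pc}{2\delta}\Big)\|d\|^2\\
&+\Big(1-\tfrac\alpha p\Big)\big(B-\theta\langle Av,d\rangle\big).
\end{aligned}
$$

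By (A), $\delta-\frac{\theta c}2-\frac{pc}{2\delta}\ge\frac\delta2$. By (3.7), the last term is at most $(\frac12+\frac1{4\delta})R+\frac\delta4\|d\|^2$. This gives (3.10) with $\nu=\delta/4$.

For (3.12), note that $\|A\|^2\le pc\le1$. Thus (3.2) gives $G(x^-)\le M+b+2\|v\|^2+\|y\|^2$. Since $\alpha,\theta\le p$, (3.15) yields $V\le\frac32|z^t|^2+\frac52p\,\mathcal E$. Also $pK\le\mathcal E$, and $\Psi\le2\mathcal E$ by (3.8). Substituting into (3.16) proves (3.12).

Finally, consider a bounded trajectory with $\mathcal E_t\to0$. Then $K_t\to0$, and $G(x^{t-1})\to0$ by (3.2). In case (A), also $\Psi_t\to0$ by (3.8). The remaining claim follows from (3.15) and (3.16). ∎

The main convergence result follows.

**Theorem 3.5.** *Assume (A) or (B).*

a) *We have $\sup_t\mathbb E\|z^t\|^2<\infty$, and $z^t$ converges almost surely to a saddle point of (1.1).*

b) *With $\omega_1=\dots=\omega_N=1$, we have $\mathbb E[\operatorname{gap}_Z(\hat z^N)]\le O(1/N)$ for every bounded $Z\subseteq X\times Y$.*

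*Proof.* a) By Proposition 3.4, $W_t$ is a nonnegative supermartingale and $\sum_t\mathbb E\mathcal E_t\le W_1/\nu$. Together with (3.11), this bounds the second moments. Almost surely, $W_t$ converges and $\mathcal E_t\to0$. Hence $z^t$ is bounded and $|z^t|$ converges. Since $v^t,d^t\to0$ and subdifferentials have closed graphs, (3.1) shows that every cluster point is a saddle point.

We finish with the standard argument of [5]. In the original variables, we have shown that $\|x^{t-1}-x^*\|^2/\eta+p\|y^t-y^*\|^2/\tau$ converges almost surely for each fixed saddle point. This holds simultaneously on a countable dense set of saddle points, and hence for all of them. Applying it to a cluster point shows that the whole sequence converges.

b) We treat general weights, for later use. Note that $\sum_tq_tx^t=\theta\omega_1x^0+\sum_t\omega_t\bar x^t$, that $q_t\le\omega_t$ for $t<N$, and that $q_N=1+\theta$. By (3.1), every $z'=(x',y')$ satisfies

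$$
\langle A\bar x^t,y'\rangle-J(y')\le J^*(h^t)+\langle d^t,y'\rangle,\qquad-\langle Ax',y^t\rangle-G(x')\le G^*(g^t)+\langle v^t,x'\rangle .
$$

Convexity, (2.1) and $G(x^0)\ge0$ therefore give

$$
S\,Q(\hat z^N,z')\le\sum_{t=1}^N\omega_t\big(M_t+\langle v^t,x'\rangle+\langle d^t,y'\rangle\big)+\theta G(x^N)+\theta\omega_1Q(z^1,z').
$$

As in [1], we split $d^t=p(y^{t+1}-y^t)+\xi^t$. The $\xi^t$ are martingale differences with $\mathbb E\|\xi^t\|^2=(p-1)\mathbb E\|d^t\|^2$. Let $r$ bound both $\sup_{z'\in Z}|z'|$ and $\sup_t\mathbb E|z^t|$. Uniformly in $z'\in Z$, the weighted inner products above sum to at most

$$
r\,\Big|z^{N+1}-\sum_{t=1}^N(\omega_t-\omega_{t-1})z^t\Big|+\frac r{\sqrt p}\Big\|\sum_{t=1}^N\omega_t\xi^t\Big\|.
$$

With $H=\sum_{t=1}^N\omega_t\mathbb E\mathcal E_t$, the expectation of this expression is at most $2r^2+r\sqrt H$. Bounding $G(x^N)$ by (3.11), we conclude that

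$$
S\,\mathbb E[\operatorname{gap}_Z(\hat z^N)]\le2H+3r^2+\tfrac{2\theta}\alpha\mathbb EW_N+\theta\omega_1\operatorname{gap}_Z(z^1).\tag{3.17}
$$

The last term is finite because $Z$ is bounded and $G,J\ge0$. For unit weights, $S\ge N$, $H\le W_1/\nu$ and $\mathbb EW_N\le W_1$, which proves b). ∎

For bounded feasible sets we can make the dependence on $p$ explicit. We let the output weights grow geometrically at first in order to suppress the initial gap. A similar device is used in [11].

**Corollary 3.6.** *Let $X$ and $Y$ have diameters at most $\Omega_X,\Omega_Y>0$. Put $Z=X\times Y$ and $\Gamma=\operatorname{gap}_Z(z^1)$. For $(p-1)/2<\theta\le p$ and $\delta$ as in (A), choose*

$$
\eta=\frac{\delta\,\Omega_X}{2pL\Omega_Y},\qquad\tau=\frac{\delta\,\Omega_Y}{L\Omega_X},\qquad\omega_t=\min\{1,e^{\lambda(t-N/2)}\},\qquad\lambda=\frac{\delta^2}{20p}.
$$

*Then there is an absolute constant $C$ such that, for all $N\ge1$,*

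$$
\mathbb E[\operatorname{gap}_Z(\hat z^N)]\le\frac{Cp}{\delta^2N}\Big(L\Omega_X\Omega_Y+p\,\Gamma e^{-\lambda N/4}\Big).\tag{3.18}
$$

*Proof.* Condition (A) holds, and the weights are admissible because $e^\lambda\le1+1/p$. In (3.17) we may take

$$
r^2=\Omega_X^2/\eta+p\,\Omega_Y^2/\tau=3pL\Omega_X\Omega_Y/\delta.
$$

The interval $[\inf_x\mathcal L(x,y^1),\ \sup_y\mathcal L(x^0,y)]$ has length $\Gamma$ and contains both $0$ and $\mathcal L_1$. Hence each of

$$
G(x^0)=\mathcal L(x^0,0),\qquad|\mathcal L_1|,\qquad K_1\le\mathcal L_1-\mathcal L(x^1,y^1),\qquad\Psi_1\le\sup_y\mathcal L(x^0,y)-\mathcal L_1
$$

is at most $\Gamma$. By (3.13) and (3.16), $W_1\le r^2+3p^2\Gamma/\delta$.

Relations (3.10) and (3.12) give $\mathbb EW_{t+1}-2r^2\le(1-\lambda)(\mathbb EW_t-2r^2)$. Thus

$$
\mathbb EW_t\le3r^2+\tfrac{3p^2\Gamma}\delta e^{-\lambda(t-1)}.
$$

Sum (3.10) by parts and split the resulting sum at $t=N/4$. This yields

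$$
H\le\frac4\delta\sum_{t=1}^N(\omega_t-\omega_{t-1})\mathbb EW_t\le\frac{12r^2}\delta+\frac{36p^2\Gamma}{\delta^2}e^{-\lambda N/4}.
$$

Finally, $S\ge N/2$, $2\theta/\alpha\le4$ and $\omega_1\le2e^{-\lambda N/4}$. Substituting into (3.17) proves (3.18). ∎

For $\theta=\kappa p$ with fixed $\kappa\in(1/2,1]$, we have $\delta\ge(2\kappa-1)/4$. An expected gap of $\epsilon$ is then reached after

$$
O\Big(\frac{pL\Omega_X\Omega_Y}\epsilon+p\log\Big(2+\frac{p\,\Gamma}{L\Omega_X\Omega_Y}\Big)\Big)
$$

dual subproblems.

The first term cannot be improved. Consider minimizing the average of $p$ convex 1-Lipschitz functions $f_i$ over the unit ball. For small $\epsilon$ and large dimension, any randomized method needs $\Omega(\sqrt p/\epsilon)$ calls to their gradient and proximal oracles [13]. This problem is (1.1) with $A_i=I/p$ and $J_i=f_i^*/p$, for which $pL\Omega_X\Omega_Y\le4\sqrt p$.

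## 4. Divergence Analysis for Bilinear Problems

In this section $G=0$ and $J=0$ on the whole space. We normalize as in Section 3 around the saddle point $0$. The recursion (3.14) then has an exact counterpart.

**Lemma 4.1.** *Let $\theta\ge0$ and $\alpha=\theta+1/2$. The quadratic form*

$$
V=\tfrac12|z^t|^2-\alpha\langle Ax^-,y\rangle+\tfrac{\theta\alpha}2\|A^Ty\|^2
$$

*satisfies, with $d=A\bar x$,*

$$
\Delta V=\frac{p-1-2\theta}{2p}\|d\|^2+\frac{\theta\alpha}{2p}\sum_i\|A_i^Td_i\|^2.\tag{4.1}
$$

*Proof.* Here $v=-A^Ty$ and $M=b=B=0$, so $V$ is the function (3.13). All three relations of Lemma 3.2 are equalities, and (4.1) is their linear combination. ∎

This identity gives instability in mean square.

**Theorem 4.2.** *Let $A$ be square and nonsingular, and let $x^0\ne0$ and $y^1=0$. Then $\mathbb E\|z^t\|^2$ grows exponentially in each of the following cases:*

a) *$0\le\theta\le(p-1)/2$, with arbitrary $\tau,\eta>0$;*

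b) *$\theta>(p-1)/2$, $A_iA_i^T=L^2I$ for all $i$, and $\tau\eta L^2>c^*(\theta)$.*

*Proof.* In both cases, (4.1) gives $\Delta V\ge\nu\|d\|^2$ for some $\nu>0$. At the endpoint $\theta=(p-1)/2>0$, this uses the injectivity of each $A_i^T$.

We claim that the quadratic form $z^t\mapsto\|d^t\|^2+\mathbb E[\|d^{t+1}\|^2\mid z^t]$ is positive definite. If it vanishes, then $\bar x^t=\bar x^{t+1}=0$ and $y^{t+1}=y^t$. Hence $v^{t+1}=v^t$ and $0=\bar x^{t+1}-\bar x^t=v^t=-A^Ty^t$. This forces $z^t=0$.

Consequently $\mathbb EV_{t+2}\ge(1+\nu')\mathbb EV_t$ for some $\nu'>0$. Since $\mathbb EV_2\ge V_1>0$ and $V$ is a quadratic form, the result follows. ∎

Second moments can grow even when almost every trajectory converges. The next theorem shows that below the threshold the trajectories themselves diverge. We choose $A$ so that the fluctuations of $V$ are small compared with its drift, and then apply the classical perturbed Lyapunov function technique (see [9]) to $\log V$.

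**Theorem 4.3.** *Let $0\le\theta<(p-1)/2$. There is a matrix $A$ such that, for all $\tau,\eta>0$ and Lebesgue almost every starting point,*

$$
\liminf_{t\to\infty}\ \tfrac1t\log\|z^t\|>0\qquad\text{almost surely}.
$$

*Proof.* Put $\gamma=p-1-2\theta>0$.

*Step 1: a basis spread evenly over the blocks.* Take $p$ blocks of equal size $n/p$. We claim that for large $n$ there is an orthogonal matrix $O=[o_1,\dots,o_n]$ such that

$$
C^i_{kl}:=\langle o_k,(pU_i-I)o_l\rangle\quad\text{satisfies}\quad(C^i_{kl})^2\le\gamma/8\qquad\text{for all }i,k,l.\tag{4.2}
$$

On the unit sphere, $u\mapsto\langle u,(pU_i-I)u\rangle$ has mean zero and is $2p$-Lipschitz. By Lévy's concentration inequality, its absolute value exceeds $\sqrt{\gamma/8}$ with probability exponentially small in $n$. For Haar distributed $O$, the vectors $o_k$ and $(o_k\pm o_l)/\sqrt2$, $k\ne l$, are uniform on the sphere. A union bound and polarization give (4.2).

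Choose rationally independent $\sigma_1,\dots,\sigma_n\in[1,2]$. Set $\Lambda=\operatorname{diag}(\sigma_k)$ and $A^0=\sqrt p\,O\Lambda$. In Steps 2–4, the normalized matrix is $\varepsilon A^0$ with $\varepsilon$ small.

*Step 2: the drift of $\log V$.* Write the state as $z=(x,y)$ and the next state as $z^+$. By homogeneity we may assume $|z|=1$, and all error terms below are uniform on this sphere. If block $i$ is drawn, then

$$
z^+=z+\varepsilon\big(-(A^0)^Ty,\ U_iA^0x\big)+O(\varepsilon^2).\tag{4.3}
$$

The form $V-\frac12|\cdot|^2$ has coefficients of order $\varepsilon$. So $V(z)=\frac12+O(\varepsilon)$, and

$$
V(z^+)-V(z)=\varepsilon f_i(z)+O(\varepsilon^2),\qquad f_i(z):=\langle y,(pU_i-I)A^0x\rangle .
$$

By (4.1), $\Delta V=\frac12\varepsilon^2\gamma\|\Lambda x\|^2+O(\varepsilon^3)$. Expanding the logarithm to second order gives

$$
\Delta\log V=\varepsilon^2\phi(z)+O(\varepsilon^3),\qquad\phi(z):=\gamma\|\Lambda x\|^2-\frac2p\sum_if_i(z)^2.\tag{4.4}
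$$

*Step 3: averaging.* The mean of (4.3) defines the flow $\Phi_s$ of $\dot x=-(A^0)^Ty$, $\dot y=A^0x/p$. Its orbits on the sphere are

$$
x_k=r_k\cos\psi_k,\qquad y=p^{-1/2}\sum_kr_k\sin\psi_k\,o_k,\qquad\psi_k=\psi_k(0)+\sigma_ks,\qquad\sum_kr_k^2=1.
$$

By rational independence, long time averages equal averages over independent uniform phases $\psi_k$. The average of $\|\Lambda x\|^2$ is at least $1/2$. Moreover,

$$
f_i=\sum_{k,l}C^i_{kl}\,\sigma_lr_kr_l\sin\psi_k\cos\psi_l.
$$

The functions $\sin\psi_k\cos\psi_l$ are pairwise orthogonal, as the reflections $\psi_k\mapsto-\psi_k$ and $\psi_l\mapsto\pi-\psi_l$ show. Each has mean square at most $1/4$. By (4.2), the average of $f_i^2$ is at most $\gamma/8$. Hence the average of $\phi$ is at least $\gamma/4$ on every orbit.

The function $s\mapsto\phi(\Phi_sz)$ is a trigonometric polynomial. Its frequencies lie in a fixed finite set, and its coefficients are bounded uniformly in $z$. The time averages therefore converge uniformly, and there is $s_0$ such that

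$$
\frac1{s_0}\int_0^{s_0}\phi(\Phi_sz)\,ds\ge\frac\gamma8\qquad\text{whenever }|z|=1.
$$

*Step 4: almost sure growth.* Extend $\phi$ to be homogeneous of degree zero, and put

$$
\chi(z)=\int_0^{s_0}(1-s/s_0)\,\phi(\Phi_sz)\,ds.
$$

Away from the origin, $\chi$ is smooth, bounded and homogeneous of degree zero. Integration by parts shows that its derivative along the flow is at least $\gamma/8-\phi(z)$. By (4.3) and (4.4), there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,

$$
\Delta(\log V+\varepsilon\chi)\ge\gamma\varepsilon^2/16.
$$

The increments of $\log V+\varepsilon\chi$ are bounded. The strong law for martingales then gives $\liminf_t t^{-1}\log V_t\ge\gamma\varepsilon^2/16$ almost surely, from every nonzero starting point.

*Step 5: all stepsizes.* Add one coordinate to $x$ and one to each $y_i$. In the original variables, take $A_i=\operatorname{diag}(1,\frac{\varepsilon_0}2A^0_i)$. The iteration splits into two uncoupled components.

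If $\tau\eta\le4$, Step 4 applies to the second component. If $\tau\eta>4$, the first primal coordinate satisfies

$$
x^{t+1}=\big(2-\tau\eta(1+\theta)\big)x^t-(1-\tau\eta\theta)x^{t-1},
$$

whichever block is drawn. The characteristic polynomial equals $4-\tau\eta(1+2\theta)<0$ at $-1$, and $\tau\eta>0$ at $1$. So one root is below $-1$ and the other lies in $(-1,1)$. This coordinate therefore grows exponentially for all starting points outside a hyperplane. ∎

When $G=0$, we have $\bar x^{t+1}=\bar x^t-\eta A^T\big(y^{t+1}+\theta(y^{t+1}-y^t)\big)$. This is the SPDHG update with its weight $p$ replaced by $\theta$, so both divergence theorems apply to that method too.

We close with the problem of minimizing $J(y)$ subject to $A^Ty=a$. Randomized ADMM minimizes the augmented Lagrangian

$$
J(y)-\langle x,A^Ty-a\rangle+\tfrac\rho2\|A^Ty-a\|^2
$$

exactly over one uniformly chosen block. It then sets $x\leftarrow x-\beta\rho(A^Ty-a)$. The analysis in [8] takes $\beta=1/p$.

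**Corollary 4.4.** *Suppose that each $A_i$ has full row rank, and let $\rho>0$.*

a) *If $0<\beta<2/(2p-1)$, randomized ADMM satisfies the conclusions of Theorem 3.5 for all proper closed convex $J_i$ for which a saddle point exists.*

b) *If $\beta>2/(2p-1)$, $J=0$ and $a=0$, then for every nonsingular $A$ its second moments grow exponentially from some starting point.*

*Proof.* After a linear change of variables in each block, $A_iA_i^T=I$. The method is then Algorithm 1 with $G(x)=-\langle a,x\rangle$, $\tau=1/\rho$, $\eta=\beta\rho$ and $\theta=1/\beta$. Thus $c=1/\theta$, and $c^*(\theta)-c$ has the sign of $\theta-(p-\frac12)$. Part a) follows from Theorem 3.5 under (B), and part b) follows from Theorem 4.2. ∎

## 5. Conclusions

With suitable constant stepsizes, the randomized primal-dual method converges with bounded second moments on all problems (1.1) if and only if $\theta>(p-1)/2$. In particular, the classical weight $\theta=1$ is enough for two blocks but not for three. Any fixed fraction above one half of the weight used in [6] gives the optimal leading term in the complexity.

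Two questions remain open. For $(p-1)/2<\theta\le p-1/2$, we have located the stepsize limit only between $\delta^2/(2p)$ and $c^*(\theta)$. At $\theta=(p-1)/2$, and for stepsizes beyond $c^*(\theta)$, we have proved divergence in mean square but not almost surely.
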